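# The log-concave two-sample location shift model in growing dimension: a sharp threshold for adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stein's two-sample location shift model with an unknown log-concave density on $\mathbb R^d$, and determine how fast $d$ may grow with the total sample size $N$ before adaptation fails. Suppose that the standardized score has information at most $L>1$ and squared sub-Gaussian norm at most a fixed $B\ge160L^2$, and that the smaller sample size dominates a fixed power of $d$. Then the parametric information bound is uniformly attainable if and only if $d=o(\log N)$. If $(\log N)/d\to\alpha<\infty$, the minimax loss of efficiency is asymptotically between $\min\{1-1/L,e^{-2\alpha}\}$ and $C_{L,B}(1+\alpha)^5e^{-2\alpha}$. For $\alpha\le\frac12\log\{L/(L-1)\}$, the difference of the sample means is asymptotically minimax, including the constant. The positive results follow from a finite-sample risk bound that applies to every log-concave density with finite Fisher information. It is attained by a one step estimator that needs no knowledge of the density but is not computationally efficient.

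## 1. Introduction

Let $g$ be a density on $\mathbb R^d$. In the two-sample location shift model we observe independent samples
$$
X_1,\dots,X_n\sim g,\qquad Y_1,\dots,Y_m\sim g(\cdot-\Delta). \tag{1.1}
$$
The shift $\Delta$ is the parameter of interest, and $g$ is a nuisance parameter. We label the samples so that $m\le n$, and write $N=m+n$.

Stein (1956) observed, for $d=1$, that not knowing $g$ need not increase the asymptotic variance with which $\Delta$ can be estimated. This property is called adaptation. Adaptive estimators were constructed by van Eeden (1970), Beran (1974) and Park (1990), among others. Bickel (1982) and Bickel et al. (1993) give the general theory.

Building on Laha (2021), Saha, Das and Laha (2023) assume that $g$ is log-concave and estimate its score from the smoothed log-concave maximum likelihood estimator. For $d=1$ and a Lipschitz score, they prove that a truncated one step estimator is adaptive. They propose the multivariate model for future work, and note that the influence function calculation carries over when $d$ is fixed. This leads to our question: *in what dimension does log-concavity still allow adaptation?*

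Two natural guesses are far apart. We only want a linear functional of $\Delta$, the relevant score is monotone along lines, and the bias from estimating it cancels between the samples. One might therefore hope that a sample size polynomial in $d$ suffices. On the other hand, approximating $\log g$ uniformly on the bulk of the distribution generally takes of the order of $d^{d/2}$ parameters. We show that, for the classes studied here, the threshold is singly exponential in $d$.

**Earlier work.** Finite-sample adaptive location estimation has advanced quickly for $d=1$. Gupta, Lee and Price (2023) attain a smoothed Fisher information rate for symmetric densities. For symmetric log-concave densities, Compton and Valiant (2025) attain the known-density rate up to logarithms, and Wang and Gao (2026) attain it up to constants. Feng et al. (2024) and Lewis et al. (2025) study univariate monotone scores. Mammen and Park (1997) and Dalalyan, Golubev and Tsybakov (2006) study second order terms for a scalar shift.

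In growing dimension, Koltchinskii and Wahl (2021) treat log-concave location families with a known density. The rates for log-concave density estimation in Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019) have constants depending on $d$, and do not locate a threshold in $d$. Klivans, O'Donnell and Servedio (2008) and Goyal and Rademacher (2009) prove lower bounds of order $2^{c\sqrt d}$ for learning convex sets. These concern recovery of the whole set, and do not limit the efficiency of a shift estimator.

### 1.1 Main contribution

Consider log-concave densities whose standardized score is uniformly sub-Gaussian and has information at most $L$. Assume that $m$ dominates a fixed power of $d$. Theorem 4.1 gives three conclusions for the classes defined in Section 2.

1. Uniform adaptation holds exactly when $d=o(\log N)$.
2. As $d\to\infty$, efficiency $1-\varepsilon>1/L$ requires $\{(1-o(1))/\varepsilon\}^{d/2}$ observations, and $\{C_{L,B}\log^5(e/\varepsilon)/\varepsilon\}^{d/2}$ observations suffice.
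3. With at most $\{L/(L-1)\}^{d/2}$ observations, no estimator has asymptotically better worst-case efficiency than the difference of means.

Two finite-sample results underlie these conclusions. Theorem 4.2 bounds the risk of a one step estimator at every log-concave density with finite Fisher information. It assumes neither symmetry nor smoothness of the score. Its main ingredient is a covering bound for log-concave scores that has no factor $d^{d/2}$. Theorem 4.3 is a lower bound that already holds for densities proportional to $e^{-\|x-\mu\|}$, where $\|\cdot\|$ is an unknown norm.

Section 2 defines the classes and the efficiency criterion. Section 3 constructs the estimator, and Section 4 states the results. All proofs are in the Appendix.

## 2. Mathematical formulation

Throughout, $d\ge2$. Let $\mathcal{LC}_d$ be the class of log-concave densities $g$ on $\mathbb R^d$ with finite Fisher information, meaning that $\sqrt g$ belongs to the Sobolev space $H^1(\mathbb R^d)$. For $X\sim g$, put
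$$
s_g=-\nabla\log g,\qquad \mathcal I_g=\mathbb E[s_g(X)s_g(X)^\top],\qquad \Sigma_g=\operatorname{Cov}(X).
$$
Integration by parts gives $\mathbb E[f(X)s_g(X)]=\mathbb E\nabla f(X)$ for Lipschitz $f$. In particular, $\mathcal I_g\succeq\Sigma_g^{-1}$.

The standardized score is $S_g=\Sigma_g^{1/2}s_g(X)$. We measure its tails by
$$
\tau_g(T)=\sup_{|v|=1}\mathbb E\big[(v^\top S_g)^2\,1\{|v^\top S_g|>T\}\big],\qquad L_g=\tau_g(0)\ge1.
$$
Both quantities are invariant under invertible affine maps, and $\mathcal I_g\preceq L_g\Sigma_g^{-1}$. Define
$$
\mathcal G_d(L,B)=\Big\{g\in\mathcal{LC}_d:\ L_g\le L,\ \ \sup_{|v|=1}\mathbb E\exp\{(v^\top S_g)^2/B\}\le2\Big\}.
$$

*Examples.* For suitable $L$ and $B$ not depending on $d$, this class contains all affine images of products of normal, logistic and Laplace densities. Also, suppose that $\Sigma_g$ is the identity and $s_g$ is $\kappa$-Lipschitz on $\mathbb R^d$, as in the analogue of Assumption 1 of Saha et al. (2023). Then $1=\int g(x+v)\,dx\ge e^{-\kappa|v|^2/2}\,\mathbb Ee^{-v^\top s_g(X)}$, which implies $g\in\mathcal G_d(\kappa,4\kappa)$.

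Fix $a\ne0$. The target is $\theta=a^\top\Delta$. If $g$ is known up to translation, the information bound for $\theta$ is $\frac N{mn}a^\top\mathcal I_g^{-1}a$. The *minimax efficiency* over a class $\mathcal G$ is
$$
\operatorname{Eff}(\mathcal G)=\sup_{\widehat\theta}\ \inf_{g\in\mathcal G,\ \Delta\in\mathbb R^d}\ \frac{\frac N{mn}\,a^\top\mathcal I_g^{-1}a}{\mathbb E_{g,\Delta}(\widehat\theta-\theta)^2}.
$$
Uniform adaptation means that $\operatorname{Eff}(\mathcal G)\to1$.

The difference of means has risk $\frac N{mn}a^\top\Sigma_ga$, and it is minimax at the standard normal density. Hence, for $L\ge1$ and $B\ge4$,
$$
1/L\le\operatorname{Eff}(\mathcal G_d(L,B))\le1. \tag{2.1}
$$

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $I_d$ for the identity matrix. The norm of $L^2$ with respect to Lebesgue measure is $\|\cdot\|_2$. For a random variable $W$, let $\|W\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{W^2/c^2}\le2\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. **They never depend on $d$.** We omit the subscript $g$ when no confusion can result.

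## 3. Method

### 3.1 A dictionary of scores

We select the estimated score from a finite set that depends only on $d$ and a resolution $Q$.

**Proposition 1.** *For every $Q\ge16$ there is a finite set $\mathcal F$ of twice continuously differentiable functions on $\mathbb R^d$, containing $0$, with the following properties.*

*(a) $\log\#\mathcal F\le(CQ\log^3Q)^{(d+5)/2}$.*

*(b) For $f\in\mathcal F$, each of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|_{\rm op}$ is bounded by $\Lambda:=Q^3d^4$.*

*(c) Let $g\in\mathcal{LC}_d$ satisfy $|\mathbb EX|\le1$ and $\Sigma\preceq2I_d$. Let $T\in[2,Q^{1/4}]$ be an integer and let $\tau\le1$. Suppose that*
$$
\mathbb E\big[(v^\top s(X))^2\,1\{|v^\top s(X)|>T\}\big]\le\tau\quad\text{for all unit vectors }v.
$$
*Then, for every $v$ with $|v|\le2$,*
$$
\min_{f\in\mathcal F}\mathbb E\{f(X)-v^\top s(X)\}^2\le C(T^4/Q+\tau).
$$

### 3.2 The one step estimator

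Let $C_0$ be a sufficiently large absolute constant, fixed in Appendix C. Take $Q$ to be the largest integer satisfying
$$
Q\ge16,\qquad n\ge(C_0Q\log^3Q)^{d/2+C_0},\qquad m\ge(dQ)^{C_0}. \tag{3.1}
$$
If there is no such integer, use the difference of means. Otherwise, split the $X$-sample into blocks of sizes $n_0,n_0,n_1$, where $n_0=\lfloor n/Q\rfloor$ and $n_1=n-2n_0$.

*Standardization.* Compute the sample mean $\widehat\mu$ and covariance $\widehat\Sigma$ of the first block. Apply $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat\mu)$ to all observations. Replace $a$ by the unit vector $\widehat\Sigma^{1/2}a/\widehat\sigma$, where $\widehat\sigma^2=a^\top\widehat\Sigma a$. The next two steps use these coordinates, and the final estimate is multiplied by $\widehat\sigma$.

*Selection of the score.* For $f\in\mathcal F$, put
$$
\ell_f(x)=f(x)+\{a-\mathbb E\nabla f(X)\}^\top x,\qquad \mathcal V(f)=\operatorname{Var}\ell_f(X).
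$$
Let $\widehat{\mathcal V}(f)$ be the same quantity computed under the empirical distribution of the second block. Choose $\widehat f$ to minimize $\widehat{\mathcal V}$ over $\mathcal F$.

*One step correction.* Let $\overline\Delta=\overline Y-\overline X$, where $\overline X$ is the mean of the third block. Set
$$
\widehat\theta=a^\top\overline\Delta+\frac1m\sum_{j=1}^m\widehat f(Y_j-\overline\Delta)-\frac1{n_1}\sum_{i\in\text{block }3}\widehat f(X_i). \tag{3.2}
$$
This has the same form and the same preliminary estimator as the procedure of Saha et al. (2023). It uses no knowledge of $g$, $L$ or $B$.

## 4. Asymptotic properties

**Theorem 4.1.** *Fix $L>1$ and $B\ge160L^2$. Consider a sequence of triples $(d,m,n)$ with $m\le n$ and $m/d^{C_0}\to\infty$. Write $\operatorname{Eff}=\operatorname{Eff}(\mathcal G_d(L,B))$.*

*(i) $\operatorname{Eff}\to1$ if and only if $d/\log N\to0$.*

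*(ii) If $(\log N)/d\to\alpha\in[0,\infty)$, then*
$$
\min\Big\{1-\frac1L,\ e^{-2\alpha}\Big\}\le\liminf(1-\operatorname{Eff})\le\limsup(1-\operatorname{Eff})\le CL^2B^2(1+\alpha)^5e^{-2\alpha}.
$$
*If $\alpha\le\frac12\log\{L/(L-1)\}$, then $\operatorname{Eff}\to1/L$, and the difference of means attains this limit.*

*(iii) If $d\to\infty$, $d/\log N\to0$ and $\liminf(\log m/\log N)>0$, then*
$$
1-\operatorname{Eff}=N^{-(2+o(1))/d}.
$$

Only the larger sample has to be exponentially large. The upper bounds on the loss come from the following result. Put
$$
\omega_g(Q)=\inf_{T\ge1}\{T^4/Q+\tau_g(T)\}.
$$

**Theorem 4.2.** *Let $Q$ be any integer satisfying (3.1). For every $g\in\mathcal{LC}_d$ and every $\Delta$, the estimator of Section 3.2 satisfies*
$$
\frac{mn}N\,\mathbb E(\widehat\theta-\theta)^2\le a^\top\mathcal I_g^{-1}a+C\,L_g\,\omega_g(Q)\,a^\top\Sigma_ga.
$$

Thus sub-Gaussian scores are not needed for adaptation. If $d=o(\log N)$ and $m/d^{C_0}\to\infty$, the estimator is uniformly adaptive over any classes on which $\tau_g(T)\to0$ as $T\to\infty$, uniformly in $g$ and $d$.

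**Theorem 4.3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $0<\beta\le1-d^{-1/4}$ and*
$$
N\le e^{-2\sqrt d}\,\beta^{-(d-1)/2}.
$$
*Then there is a class*
$$
\mathcal H\subset\mathcal G_d\Big(\frac{1+4/d}{1-\beta},\ \frac{160}{(1-\beta)^2}\Big)
$$
*of densities proportional to $e^{-\|x-\mu\|}$, with $\mu\in\mathbb R^d$ and $\|\cdot\|$ a norm, such that*
$$
\operatorname{Eff}(\mathcal H)\le1-\beta+2\beta d^{-3/4}.
$$

For example, take $\beta=1-d^{-1/4}$. For large $d$ and $N\le\exp(d^{3/4}/3)$, every estimator has worst-case efficiency at most $2d^{-1/4}$ over densities of this form.

*Proof outline.* For Proposition 1, we take a Legendre transform of $-\log g$ along one direction. This describes the score through bounded differences of convex functions of the other coordinates. Convexity allows these functions to be smoothed with variance $1/(Qd)$ per coordinate, at a cost of order $1/Q$. After multiplication by a square root density, the smoothed functions are concentrated in balls of radius about $\sqrt d$ in space and $\sqrt{Qd}$ in frequency. The product of the two volumes is about $(CQ)^{d/2}$, because the powers of $d$ cancel.

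For Theorem 4.3, exchangeability of the aligned samples reduces the problem to the information in a Bayesian predictive score. We then use a norm defined by many random unit vectors. Its score at $x$ is, up to sign, the vector closest in direction to $x$. The radial part of that vector can be predicted, but the tangential part cannot. The tangential part carries a fraction of about $N^{-2/d}$ of the information.

*Comparison with earlier techniques.* Counting dimensions by the product of volumes in space and frequency is classical; see Landau (1967). Klivans et al. (2008) use smoothing and spectral truncation to learn convex sets under a known Gaussian measure. Here the measure is unknown and the object to be learned is a derivative. Lemma B.1 is a version of Rio's (1998) comparison of Wasserstein and Zolotarev distances. The random norm is related to Nazarov's (2003) random polytope, and $e^{-2\alpha}$ is Shannon's (1959) Gaussian distortion-rate function. The change of measure in Appendix D is in the spirit of Xu and Raginsky (2017).

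## 5. Discussion

On the classes $\mathcal G_d(L,B)$ of Theorem 4.1, adaptation extends to $d=o(\log N)$ and no further. No method can retain uniform efficiency beyond this range, whether or not it uses the log-concave maximum likelihood estimator. Three questions remain.

*The exact efficiency curve.* For $\alpha>\frac12\log\{L/(L-1)\}$, the bounds in Theorem 4.1(ii) differ by a factor polynomial in $\alpha$. We have not determined the exact limit there.

*Computation.* The dictionary is far too large to search in practice. We do not know whether an estimator based on the log-concave maximum likelihood estimator attains the threshold.

*Smoother classes.* The densities in Theorem 4.3 do not have Lipschitz scores. The lower bound therefore does not apply to the smaller class defined by a dimension-free Lipschitz condition.

## Appendix A. Proof architecture

Appendices B, C and D prove Proposition 1, Theorem 4.2 and Theorem 4.3, respectively. Appendix E states the standard facts that we use. Here we deduce Theorem 4.1.

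For $g\in\mathcal G_d(L,B)$, the inequality $x\le e^{x/2}$ gives $\tau_g(T)\le2Be^{-T^2/(2B)}$. Choose $T^2=2B\log Q$ and use $\Sigma_g\preceq L\mathcal I_g^{-1}$. Theorem 4.2 then yields
$$
1-\operatorname{Eff}\le CL^2B^2(\log Q)^2/Q\quad\text{whenever (3.1) holds.} \tag{A.1}
$$
For large $d$, Theorem 4.3 applies with
$$
\beta=\min\Big\{1-\frac{1+4/d}L,\ (e^{2\sqrt d}N)^{-2/(d-1)}\Big\}.
$$
The resulting class lies in $\mathcal G_d(L,B)$, so
$$
1-\operatorname{Eff}\ge(1-2d^{-3/4})\beta. \tag{A.2}
$$

In (ii), necessarily $d\to\infty$, and (A.2) gives the lower bound. For large $\alpha$, condition (3.1) eventually holds with $Q=\lfloor ce^{2\alpha}/\alpha^3\rfloor$, so (A.1) gives the upper bound. For bounded $\alpha$, the upper bound holds after increasing $C$. The last assertion of (ii) follows from the lower bound and (2.1).

In (i), if $d/\log N\to0$, every fixed integer $Q\ge16$ eventually satisfies (3.1). Hence $\operatorname{Eff}\to1$ by (A.1) and (2.1). Otherwise, (ii) applies along a subsequence.

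In (iii), condition (3.1) permits $Q=N^{(2-o(1))/d}\to\infty$. The claim follows from (A.1) and (A.2). $\square$

## Appendix B. Proof of Proposition 1

### B.1 Two lemmas

For $b,T>0$, let $\mathcal M$ be the set of nondecreasing functions $\eta:[-b,b]\to[-T,T]$. Put
$$
\Phi_\eta(\sigma)=\int_{-b}^b(\sigma-\eta(z))_+\,dz.
$$
On $[-T,T]$, this function is $2b$-Lipschitz and takes values in $[0,4bT]$.

**Lemma B.1.** *For $\eta,\widetilde\eta\in\mathcal M$,*
$$
\int_{-b}^b(\eta-\widetilde\eta)^2\,dz\le4\int_{-T}^T|\Phi_\eta-\Phi_{\widetilde\eta}|\,d\sigma.
$$

*Proof.* By approximation in $L^2$, assume that both functions are continuous and strictly increasing. Then $D=\Phi_\eta-\Phi_{\widetilde\eta}$ is continuously differentiable. Let $I_z$ be the open interval between $\eta(z)$ and $\widetilde\eta(z)$. The sets $\{\eta<\sigma\}$ and $\{\widetilde\eta<\sigma\}$ are nested, so $|D'(\sigma)|$ is the measure of $\{z:\sigma\in I_z\}$.

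Let $O=\{\sigma\in(-T,T):D'(\sigma)\ne0\}$, and let $\rho(\sigma)$ be the distance from $\sigma$ to the complement of $O$. By continuity, $I_z\subset O$ for every $z$. Hence $\int_{I_z}\rho\ge|\eta(z)-\widetilde\eta(z)|^2/4$, and Fubini's theorem gives
$$
\tfrac14\int(\eta-\widetilde\eta)^2\le\int_O|D'|\rho.
$$
On each component of $O$, the sign of $D'$ is constant, $\rho$ vanishes at the endpoints, and $|\rho'|\le1$. Integrating by parts on each component bounds the right side by $\int_O|D|$. $\square$

**Lemma B.2.** *Let $\mathsf K$ be convolution with $N(0,\gamma I_k)$. Let $u\in H^1(\mathbb R^k)$ be nonnegative, with $\|u\|_2=1$ and $\int|y|^2u^2<\infty$. If $W$ is convex and $R$-Lipschitz, then*
$$
\int u\,|\mathsf K(uW)-W\mathsf Ku|\le2\gamma R\|\nabla u\|_2.
$$

*Proof.* Put $D=\mathsf K(uW)-W\mathsf Ku$, and let $\zeta\sim N(0,\gamma I_k)$. By convexity and Gaussian integration by parts, for almost every $y$,
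$$
D(y)=\mathbb E\big[u(y+\zeta)\{W(y+\zeta)-W(y)\}\big]\ge\gamma\nabla W(y)^\top\mathsf K(\nabla u)(y).
$$
Thus $\int uD_-\le\gamma R\|\nabla u\|_2$. Since $\mathsf K$ is self-adjoint, $\int uD=0$. Hence $\int u|D|=2\int uD_-$. $\square$

### B.2 Construction of the dictionary

Fix $T$, and first take $v$ to be the first coordinate vector. Write $x=(z,y)\in\mathbb R\times\mathbb R^k$, where $k=d-1$. Let $w$ be the marginal density of $y$, and put $u=\sqrt w$.

Every coordinate of the score satisfies $\mathbb Es_j^2\le T^2+\tau\le2T^2$. Marginalization decreases Fisher information, so
$$
\|\nabla u\|_2^2\le dT^2/2. \tag{B.1}
$$
Set
$$
b=C\log Q,\qquad\gamma=\frac1{Qd},\qquad\delta=\frac1{bQ},\qquad\varrho=C\sqrt d\log Q.
$$
By Fact 1, the constants can be chosen so that $b\ge1$, the first coordinate of $X$ lies outside $[-b,b]$ with probability at most $1/Q$, and $\int_{|y|>\varrho}w\le\delta^2$.

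**Step 1: truncation of the score.** Put $V=-\log g$ and $R=2T\sqrt d$. Let $A$ be the set of points at which $V$ is differentiable, $|s_1|\le T$ and $|s|\le R$. Since
$$
|s|^2\le dT^2+\sum_js_j^2\,1\{|s_j|>T\},
$$
Markov's inequality gives $\mathbb P(X\notin A)\le4\tau/(3T^2)<1$.

Let $\widetilde V$ be the supremum of the tangent planes of $V$ at points of $A$. This function is convex, $R$-Lipschitz, and $T$-Lipschitz in $z$. Its derivative $\widetilde s=\partial_z\widetilde V$ equals $s_1$ on $A$. Therefore
$$
\mathbb E\{\widetilde s(X)-s_1(X)\}^2\le10\tau. \tag{B.2}
$$

**Step 2: the partial Legendre transform.** Divide $[-T,T]$ into $J=\lceil bQ\rceil$ equal intervals, with midpoints $\sigma_1,\dots,\sigma_J$. For each $y$ we have $\widetilde s(\cdot,y)\in\mathcal M$. Define
$$
\phi_j(y)=\Phi_{\widetilde s(\cdot,y)}(\sigma_j)
=\sigma_jb+\widetilde V(-b,y)-\min_{|z|\le b}\{\widetilde V(z,y)-\sigma_jz\}.
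$$
Partial minimization preserves convexity. Hence $\phi_j$ is a difference of two convex $R$-Lipschitz functions, and $0\le\phi_j\le4bT$. Lemma B.2 and (B.1) give
$$
\int u\,|\mathsf K(u\phi_j)-\phi_j\mathsf Ku|\le6T^2/Q. \tag{B.3}
$$
By Plancherel's theorem, also
$$
\|u-\mathsf Ku\|_2^2\le\gamma\|\nabla u\|_2^2\le T^2/Q. \tag{B.4}
$$

**Step 3: a net for the smoothed functions.** Let $\Omega^2=2\gamma^{-1}\log(1/\delta)$, and let $\Pi$ be the projection onto frequencies of length at most $\Omega$. Define $\mathsf A\psi=\Pi\mathsf K(\psi1_{\{|y|\le\varrho\}})$. If $|\psi|\le u$, then
$$
\|\mathsf K\psi-\mathsf A\psi\|_2\le\delta+e^{-\gamma\Omega^2/2}=2\delta.
$$
The operator $\mathsf A$ does not depend on $g$, and its norm is at most one. The unit ball of $\mathbb R^k$ has volume $v_k\le(2\pi e/k)^{k/2}$. Thus the squared Hilbert–Schmidt norm of $\mathsf A$ is at most
$$
(2\pi)^{-k}v_k^2\varrho^k\Omega^k\le(e\varrho\Omega/k)^k\le(CQ\log^3Q)^{k/2}.
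$$
At most $\delta^{-2}(CQ\log^3Q)^{k/2}$ singular values of $\mathsf A$ exceed $\delta$. Take a $\delta$-net $\mathcal N$ of the unit ball in the span of the corresponding left singular vectors, with
$$
\log\#\mathcal N\le\delta^{-2}(CQ\log^3Q)^{k/2}\log(3/\delta). \tag{B.5}
$$
Every $\mathsf K\psi$ with $|\psi|\le u$ is within $4\delta$ of $\mathcal N$.

Apply this to $\psi=u$ and to $\psi=u\phi_j/(4bT)$. We obtain $p_0\in\mathcal N$ and $p_1,\dots,p_J\in4bT\mathcal N$ such that, by (B.3) and (B.4),
$$
\|u-p_0\|_2^2\le CT^2/Q,\qquad\int u\,|p_j-p_0\phi_j|\le CT^2/Q. \tag{B.6}
$$

**Step 4: recovery of the score.** Given any tuple $(p_0,\dots,p_J)$ from these nets, choose $\eta_y\in\mathcal M$ to minimize
$$
\sum_{j=1}^J|p_j(y)-p_0(y)\Phi_\eta(\sigma_j)|.
$$
The set $\mathcal M$ is compact in $L^2$, and the criterion is continuous in $\eta$, so a measurable choice exists. Put $f(z,y)=\eta_y(z)$ for $|z|\le b$, and $f=0$ elsewhere. Let $\mathcal F_T$ be the set of all functions obtained in this way. It does not depend on $g$, and (B.5) gives
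$$
\log\#\mathcal F_T\le(J+1)\log\#\mathcal N\le(CQ\log^3Q)^{(d+5)/2}.
$$

Now use the tuple in (B.6). Comparison with the candidate $\widetilde s(\cdot,y)$ gives
$$
|p_0(y)|\sum_j|\Phi_{\eta_y}(\sigma_j)-\phi_j(y)|\le2\sum_j|p_j(y)-p_0(y)\phi_j(y)|. \tag{B.7}
$$

Call $y$ *good* if $|p_0(y)|\ge u(y)/2$ and $\sup_zg(z,y)\le Tw(y)$. The first condition fails on a set of $w$-measure at most $4\|u-p_0\|_2^2$. For the second, absolute continuity on almost every line gives
$$
\sup_zg(z,y)\le\frac12\int|s_1|g\,dz\le\frac T2w(y)+\frac12\int|s_1|\,1\{|s_1|>T\}\,g\,dz.
$$
By Markov's inequality, the second condition therefore fails on a set of $w$-measure at most $\tau/T^2$.

Since $|f-\widetilde s|\le2T$, the points at which $y$ is not good or $|z|>b$ contribute at most $C(T^4/Q+\tau)$ to $\int(f-\widetilde s)^2g$.

For good $y$, apply Lemma B.1, replace the integral over $\sigma$ by its midpoint sum, and use (B.7) with $w\le2u|p_0|$. This gives
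$$
\begin{aligned}
\int_{-b}^b(f-\widetilde s)^2g\,dz
&\le4Tw(y)\Big\{\frac{2T}J\sum_j|\Phi_{\eta_y}(\sigma_j)-\phi_j(y)|+\frac{8bT^2}J\Big\}\\
&\le\frac{32T^2}J\,u(y)\sum_j|p_j(y)-p_0(y)\phi_j(y)|+\frac{32T^3}Q\,w(y).
\end{aligned}
$$
Integrating in $y$ and using (B.6), we conclude that
$$
\mathbb E\{f(X)-\widetilde s(X)\}^2\le C(T^4/Q+\tau). \tag{B.8}
$$

**Step 5: smoothing and other directions.** Let $h=1/(Qd^2)$, and put $f_h(x)=\mathbb Ef(x+h\zeta)$ with $\zeta\sim N(0,I_d)$. Then $|f_h|\le T$, $|\nabla f_h|\le T/h$ and $\|\nabla^2f_h\|_{\rm op}\le T/h^2$.

For $x\in\mathbb R^d$, we have
$$
\int|g(\cdot-x)-g|\le2T|x|,\qquad\mathbb E|\widetilde s(X+x)-\widetilde s(X)|\le3T^2d\,|x|. \tag{B.9}
$$
The first bound follows from $\nabla g=-sg$. For the second, suppose first that $\widetilde V$ is smooth. Convexity gives $|\nabla\widetilde s|\le\operatorname{tr}\nabla^2\widetilde V$. For any $x'$,
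$$
\mathbb E\operatorname{tr}\nabla^2\widetilde V(X+x')=\mathbb E\big[\nabla\widetilde V(X+x')^\top s(X)\big]\le R\,\mathbb E|s(X)|\le3T^2d.
$$
Integrating along the segment from $0$ to $x$ proves the bound. The general case follows by mollification and bounded convergence.

Jensen's inequality and (B.9) now give
$$
\mathbb E(f_h-\widetilde s)^2(X)\le2\,\mathbb E(f-\widetilde s)^2(X)+CT^3d^{3/2}h.
$$
Together with (B.2) and (B.8), this proves (c) for the first coordinate vector.

Finally, take a $1/Q$-net of $\{|v|\le2\}$ with at most $(5Q)^d$ points. Replacing $v$ by its nearest net point changes $v^\top s$ by at most $\sqrt2T/Q$ in $L^2(g)$. The hypotheses of (c) are rotation invariant. For each net point and each integer $T\in[2,Q^{1/4}]$, include in $\mathcal F$ the correspondingly rotated and rescaled functions $f_h$, for $f\in\mathcal F_T$. Include $0$ as well. Properties (a), (b) and (c) follow. $\square$

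## Appendix C. Proof of Theorem 4.2

Since $\omega_g$ is nonincreasing, it suffices to consider the value of $Q$ used by the estimator. Write $\omega=\omega_g(Q)$, and note that $\omega\ge1/Q$.

Let $C_1$ be any prescribed absolute constant. If $C_0$ is large enough, (3.1) and Proposition 1(a) imply
$$
n\ge(dQ)^{C_1}\log(2\#\mathcal F),\qquad\min\{m,\sqrt n\}\ge(dQ)^{C_1}. \tag{C.1}
$$
We choose $C_1$ large enough for the finitely many polynomial comparisons below. This fixes $C_0$.

**Step 1: the training event.** By Fact 1, the first block has the following property with probability at least $1-Cd^{10}/n_0^4\ge1-n^{-3}$. In the standardized coordinates,
$$
|\mathbb EX|\le1,\qquad\tfrac12I_d\preceq\Sigma\preceq2I_d. \tag{C.2}
$$
Condition on such a block, and work in these coordinates, where $|a|=1$.

Put $\kappa=1/(dQ\Lambda^2)$. Consider the averages over the second block of all entries of $f$, $f^2$, $\nabla f$, $fX$, $X$ and $XX^\top$, for all $f\in\mathcal F$. The entries involving $f$ have sub-exponential norm at most $C\Lambda^2$. By Facts 1 and 2, all these averages are within $\kappa$ of their expectations, except with probability
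$$
Cd\,\#\mathcal F\exp(-cn_0\kappa^2/\Lambda^4)+\frac{Cd^2}{n_0^4\kappa^8}\le n^{-3}.
$$
With $c_f=a-\mathbb E\nabla f(X)$, we have $|c_f|\le2\Lambda$ and
$$
\mathcal V(f)=\operatorname{Var}f(X)+2c_f^\top\operatorname{Cov}(X,f(X))+c_f^\top\Sigma c_f.
$$
On the event just described, therefore,
$$
\max_{f\in\mathcal F}|\widehat{\mathcal V}(f)-\mathcal V(f)|\le Cd\Lambda^2\kappa=C/Q. \tag{C.3}
$$
Let $\mathcal E$ be the event that (C.2) and (C.3) both hold. Then $\mathbb P(\mathcal E^c)\le2n^{-3}$.

**Step 2: the variance of the selected score.** Let $v=\mathcal I^{-1}a$. By (C.2), $|v|\le2$ and $\|\mathcal I\|_{\rm op}\le2L_g$.

Both $\ell_f$ and $v^\top s$ have covariance $a$ with $s$. Their difference is therefore uncorrelated with $v^\top s$. Moreover,
$$
c_f=\mathbb E[(v^\top s-f)s],\qquad\text{so}\qquad|c_f|^2\le2L_g\,\mathbb E(f-v^\top s)^2.
$$
It follows that
$$
\mathcal V(f)=a^\top\mathcal I^{-1}a+\operatorname{Var}(\ell_f-v^\top s)\le a^\top\mathcal I^{-1}a+9L_g\,\mathbb E(f-v^\top s)^2.
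$$

Suppose that $\omega<10^{-3}$. Choose $T_0\ge1$ with $T_0^4/Q+\tau_g(T_0)\le2\omega$. By (C.2), Proposition 1(c) applies with $T=\lceil2T_0\rceil$ and $\tau=2\tau_g(T_0)$. It provides $f\in\mathcal F$ with $\mathbb E(f-v^\top s)^2\le C\omega$. If instead $\omega\ge10^{-3}$, use $\mathcal V(0)\le2$.

In either case, (C.3) shows that on $\mathcal E$,
$$
\mathcal V(\widehat f)\le a^\top\mathcal I^{-1}a+CL_g\omega\qquad\text{and}\qquad\mathcal V(\widehat f)\le C. \tag{C.4}
$$

**Step 3: expansion of the estimator.** Condition on the first two blocks, on the event $\mathcal E$, and write $f=\widehat f$. Put $Z_j=Y_j-\Delta$ and $U=\overline\Delta-\Delta$. Taylor's formula in (3.2) gives
$$
\widehat\theta-\theta=\frac1m\sum_j\ell_f(Z_j)-\frac1{n_1}\sum_{i\in\text{block }3}\ell_f(X_i)+\mathcal R,
$$
where
$$
|\mathcal R|\le\Big|\frac1m\sum_j\nabla f(Z_j)-\mathbb E\nabla f(X)\Big|\,|U|+\frac\Lambda2|U|^2.
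$$
The leading term has mean zero and variance
$$
\mathcal V(f)\Big(\frac1m+\frac1{n_1}\Big)\le\mathcal V(f)\Big(1+\frac CQ\Big)\frac N{mn}.
$$
Fourth moment bounds and (C.1) give $\mathbb E\mathcal R^2\le C\Lambda^2d^2/m^2\le1/(Q^2m)$. By (C.4), the conditional risk multiplied by $mn/N$ is thus at most $a^\top\mathcal I^{-1}a+CL_g\omega$.

Return to the original coordinates. The first term becomes exactly $a^\top\mathcal I_g^{-1}a$. The second is multiplied by $\widehat\sigma^2$, which is at most $2a^\top\Sigma_ga$ on $\mathcal E$.

Off $\mathcal E$, we use $|\widehat\theta-\theta|\le|a^\top(\overline\Delta-\Delta)|+2\Lambda\widehat\sigma$. By Cauchy–Schwarz, Fact 1 and (C.1), the contribution of this event to the risk is at most
$$
C\Lambda^2n^{-3/2}\,a^\top\Sigma_ga\le\frac{a^\top\Sigma_ga}{Qn}.
$$
This completes the proof. $\square$

## Appendix D. Proof of Theorem 4.3

Assume that $|a|=1$. All numerical inequalities below hold once $d$ exceeds an absolute constant, uniformly in $\beta$. Put
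$$
r^2=1-\beta\ge d^{-1/4},\qquad N'=\big\lfloor e^{-2\sqrt d}\beta^{-(d-1)/2}\big\rfloor.
$$
Then $N'\ge N$. Since $\beta\le e^{-r^2}$, we also have $\beta N'\ge d$.

### Step 1: a predictive information bound

**Lemma D.1.** *Let $\pi$ be a prior on positive densities whose logarithms are $1$-Lipschitz. Draw $g\sim\pi$, and then draw $Z=(Z_1,\dots,Z_{N'})$ independently from $g$. Put*
$$
\overline s_i=\mathbb E[s_g(Z_i)\mid Z],\qquad\overline I=\mathbb E(a^\top\overline s_1)^2.
$$
*In model (1.1), the maximal risk of any estimator over all $\Delta$ and all translates of these densities is at least*
$$
\Big(1-\frac1{N'}\Big)\frac N{mn\,\overline I}.
$$

*Proof.* Let $c_i=-m/N$ for $i\le n$, and $c_i=n/N$ for $n<i\le N$. Then $\sum c_i=0$ and $\sum c_i^2=mn/N$. The observations $Z_i+\theta c_ia$, for $i\le N$, follow (1.1) with a translate of $g$ and with $\Delta=\theta a$.

After integrating out $g$, this is a location family in $\theta$. Its score is
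$$
\mathbb E\Big[\sum_{i\le N}c_i\,a^\top\overline s_i\ \Big|\ Z_1,\dots,Z_N\Big].
$$
Put $\rho=\mathbb E[(a^\top\overline s_1)(a^\top\overline s_2)]$. Exchangeability and $\mathbb E(\sum_{i\le N'}a^\top\overline s_i)^2\ge0$ imply $\rho\ge-\overline I/(N'-1)$. By Jensen's inequality, the Fisher information of the family is at most
$$
\mathbb E\Big(\sum_{i\le N}c_i\,a^\top\overline s_i\Big)^2=\frac{mn}N(\overline I-\rho)\le\frac{mn}N\,\frac{N'}{N'-1}\,\overline I.
$$
Apply Fact 4 with priors on $\theta$ whose information tends to zero. $\square$

### Step 2: a random norm

Let $\nu$ be the uniform distribution on the unit sphere, and write $x^\circ=x/|x|$. For $y\sim\nu$, let $p(\cdot)$ be the distribution function of $1-y_1^2$. Its density is proportional to $u^{(d-3)/2}(1-u)^{-1/2}$. Hence
$$
p(\kappa u)\le\kappa^{(d-1)/2}p(u)\qquad(0\le\kappa,u\le1). \tag{D.1}
$$
Write $p=p(\beta)\le\beta^{(d-1)/2}$ and $M=\lceil d/p\rceil$, so that $d\le Mp\le2d$.

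For $t=(t_1,\dots,t_M)$ with distribution $\pi_0=\nu^{\otimes M}$, define the norm
$$
V_t(x)=\max\{r|x|,\ |t_1^\top x|,\dots,|t_M^\top x|\}.
$$
Let $g_0$ be the density proportional to $e^{-r|x|}$, and put
$$
q_t(x)=g_0(x)e^{r|x|-V_t(x)}\le g_0(x),\qquad A_t=\int q_t,\qquad g_t=q_t/A_t.
$$
Almost everywhere, the score $s_t(x)$ of $g_t$ equals $rx^\circ$ or one of the vectors $\pm t_i$. Therefore
$$
s_t(x)=V_t(x^\circ)x^\circ+\xi_t(x),\qquad\xi_t(x)\perp x,\qquad|\xi_t(x)|^2\le\beta. \tag{D.2}
$$
Under $g_t$, the direction $X^\circ$ has density $(r/V_t)^d/A_t$ with respect to $\nu$. Given $X^\circ$, the radius $|X|$ has the gamma distribution with shape $d$ and rate $V_t(X^\circ)$.

Put $r_1^2=r^2+\beta d^{-3/4}$. For every $t$, a union bound and (D.1) give
$$
\nu(V_t>r_1)\le2d\,(1-d^{-3/4})^{(d-1)/2}\le1/d.
$$
The density of $X^\circ$ decreases with $V_t$, so the event $\{V_t(X^\circ)>r_1\}$ also has probability at most $1/d$ under $g_t$. Consequently, for every $t$,
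$$
A_t\ge\tfrac12(r/r_1)^d\ge\tfrac12e^{-\sqrt d/2}=:A_*,\qquad\mathbb E_{g_t}V_t(X^\circ)^2\le r_1^2+\beta/d. \tag{D.3}
$$

### Step 3: the prior and its class

For a function $F$ with $|F(x,s_t(x))|\le1$ for all $t$ and almost all $x$, define
$$
\Gamma_F(t)=\int F(x,s_t(x))\,q_t(x)\,dx.
$$
Replacing one $t_i$ changes the integrand only on two double cones, each of $g_0$-measure $p$. It therefore changes $\Gamma_F$ by at most $4p$. By Fact 3,
$$
\mathbb E_{\pi_0}\exp\{\lambda(\Gamma_F-\mathbb E_{\pi_0}\Gamma_F)\}\le\exp(4\lambda^2dp),\qquad\lambda\in\mathbb R. \tag{D.4}
$$

Let $\mathcal T$ be the set of $t$ for which, with $X\sim g_t$,
$$
\|d\,\mathcal I_{g_t}-I_d\|_{\rm op}\le\frac\beta d,\qquad
\|d\,\mathbb E[X^\circ X^{\circ\top}]-I_d\|_{\rm op}\le\frac1d,\qquad
\sup_{|v|=1}\|v^\top s_t(X)\|_{\psi_2}^2\le\frac{80}{r^2d}. \tag{D.5}
$$
This set is rotation invariant. We claim that $\pi_0(\mathcal T)\ge1/2$.

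Apply (D.4) to the function $1$, to the entries of $ss^\top$ and $x^\circ x^{\circ\top}$, and to
$$
F_v=\exp\big[r^2d\{(v^\top s)^2-1\}/20\big],
$$
where $v$ ranges over a $1/2$-net of the sphere with at most $5^d$ points. All the corresponding $\Gamma_F$ are within $\zeta=p^{1/4}$ of their means, except with probability
$$
2(1+2d^2+5^d)\exp\{-1/(16d\sqrt p)\}\le\tfrac12.
$$
Here
$$
\zeta\le\beta e^{-d^{3/4}/9},\qquad e^{r^2d/20}\zeta\le e^{-d^{3/4}/20}. \tag{D.6}
$$

Write $\overline A=\mathbb E_{\pi_0}A_t$. By rotation invariance, the mean of $\Gamma_{x^\circ x^{\circ\top}}$ is $\overline AI_d/d$, and the mean of $\Gamma_{ss^\top}$ is a multiple of $I_d$. For fixed $x\ne0$, the event $V_t(x)=r|x|$ has probability $(1-p)^M\le e^{-d}$. The trace of the mean of $\Gamma_{ss^\top}$ is thus between $\overline A-\beta e^{-d}$ and $\overline A$.

The first two quantities in (D.5) are therefore at most $(2d^2\zeta+\beta e^{-d})/A_*$. By (D.6), this is at most $\beta/d$.

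The mean of $\Gamma_{F_v}$ does not depend on the unit vector $v$, so we may average it over $v\sim\nu$. The even moments of $\sqrt d\,v_1$ are bounded by those of a standard normal variable. Thus, at each net point,
$$
\mathbb E_{g_t}\exp\{r^2d(v^\top s_t)^2/20\}\le\frac{(1-r^2/10)^{-1/2}\,\overline A+e^{r^2d/20}\zeta}{A_t}\le2.
$$
Passing from the net to the sphere at most doubles the $\psi_2$ norm. This gives the third bound in (D.5), and proves the claim.

Let $\pi$ be $\pi_0$ conditioned on $\mathcal T$. Let $\mathcal H$ consist of all translates of the densities $g_t$ with $t\in\mathcal T$. For such $t$, the gamma law of the radius gives
$$
\|\Sigma_{g_t}\|_{\rm op}\le(d+1)(1+1/d)/r^2.
$$
Combining this with (D.5), we obtain $L_{g_t}\le(1+1/d)^3/r^2\le(1+4/d)/r^2$. We also obtain $\|v^\top S_{g_t}\|_{\psi_2}^2\le160/r^4$ for unit $v$. Hence $\mathcal H$ lies in the stated class.

### Step 4: the tangential score cannot be predicted

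Draw $t\sim\pi$, and draw $Z$ from $g_t$ as in Lemma D.1. Write $Z_-=(Z_2,\dots,Z_{N'})$ and
$$
\Psi(Z_1,Z_-)=\mathbb E[\xi_t(Z_1)\mid Z].
$$
We take a version with $|\Psi|\le\sqrt\beta$. For fixed $z$, put
$$
\Gamma(t,z)=\frac1\beta\int\Psi(x,z)^\top\xi_t(x)\,q_t(x)\,dx.
$$
Conditioning on $(t,Z_-)$ gives
$$
\mathbb E|\Psi|^2=\mathbb E[\Psi^\top\xi_t(Z_1)]=\beta\,\mathbb E\frac{\Gamma(t,Z_-)}{A_t}\le\frac\beta{A_*}\,\mathbb E|\Gamma(t,Z_-)|. \tag{D.7}
$$

Fix $x\ne0$, and apply to every $t_i$ the orthogonal map that fixes $x$ and negates $x^\perp$. This preserves $\pi_0$ and $q_t(x)$, and negates $\xi_t(x)$. Hence $\mathbb E_{\pi_0}\Gamma(t,z)=0$ for each $z$. By (D.2), inequality (D.4) applies to $\Gamma(\cdot,z)$.

The joint law of $(t,Z_-)$ has density at most $2A_*^{-N'}$ with respect to $\pi_0\otimes g_0^{\otimes(N'-1)}$. For $\lambda>0$, Jensen's inequality and (D.4) therefore give
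$$
\lambda\,\mathbb E|\Gamma(t,Z_-)|\le\log(4A_*^{-N'})+4\lambda^2dp\le N'\sqrt d+4\lambda^2dp.
$$
Optimize over $\lambda$, and use $N'p\le e^{-2\sqrt d}$. This gives $\mathbb E|\Gamma(t,Z_-)|\le4d^{3/4}e^{-\sqrt d}$. By (D.7),
$$
\mathbb E|\Psi|^2\le8\beta d^{3/4}e^{-\sqrt d/2}\le\beta/d. \tag{D.8}
$$

### Step 5: conclusion

Rotation invariance of $\pi$ gives $d\,\overline I=\mathbb E|\overline s_1|^2$. The direction $Z_1^\circ$ is a function of $Z$, and $\Psi\perp Z_1$. By (D.2), (D.3) and (D.8),
$$
d\,\overline I\le\mathbb EV_t(Z_1^\circ)^2+\mathbb E|\Psi|^2\le1-\beta+\beta d^{-3/4}+2\beta/d.
$$
By (D.5), every $g\in\mathcal H$ satisfies $a^\top\mathcal I_g^{-1}a\le d/(1-\beta/d)$. Since $1/N'\le\beta/d$, Lemma D.1 yields
$$
\operatorname{Eff}(\mathcal H)\le\frac{d\,\overline I}{(1-\beta/d)^2}\le1-\beta+2\beta d^{-3/4}.\qquad\square
$$

## Appendix E. Technical facts

**Fact 1** (Borell, 1974). If $X$ is log-concave and $\|\cdot\|$ is a seminorm, then
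$$
\mathbb P\{\|X\|>\lambda(\mathbb E\|X\|^2)^{1/2}\}\le Ce^{-c\lambda}\qquad(\lambda>0).
$$
Suppose in addition that every coordinate of $X$ has second moment at most $3$. The Marcinkiewicz–Zygmund inequality for eighth moments then gives the following consequence. An average of $n$ independent copies of any entry of $X$ or $XX^\top$ differs from its mean by more than $\kappa$ with probability at most $Cn^{-4}\kappa^{-8}$.

**Fact 2** (Bernstein's inequality; Vershynin, 2018, Section 2.8). Let $0<\kappa\le K$. An average of $n$ independent variables with sub-exponential norms at most $K$ differs from its mean by more than $\kappa$ with probability at most $2\exp(-cn\kappa^2/K^2)$.

**Fact 3** (McDiarmid, 1989). Let $\Gamma$ be a function of $M$ independent variables, and suppose that changing any one of them changes $\Gamma$ by at most $b$. Then $\mathbb Ee^{\lambda(\Gamma-\mathbb E\Gamma)}\le e^{\lambda^2Mb^2/8}$ for all real $\lambda$.

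**Fact 4** (van Trees' inequality; Gill and Levit, 1995). Consider a scalar location family whose densities are absolutely continuous in $\theta$ and have Fisher information $I$. Let $\theta$ have a smooth, compactly supported prior density with Fisher information $I_0$. Then every estimator has Bayes squared error risk at least $1/(I+I_0)$.
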